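# THE EXACT RISK OF LOW-RANK TENSOR HUBER REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $N$ observations on a coefficient tensor of order $M\ge3$, side length $I$ and Tucker ranks $r$. The known bounds on the estimation error of nuclear norm regularized tensor Huber regression are of order at least $\sqrt{rI^{M-1}/N}$. We prove that the estimator lies within the minimax distance $\sqrt{(r^M+rI)/N}$ of a deterministic tensor, and we determine the order of the bias of that tensor. This gives the risk up to a factor $1+o(1)$. Sub-Gaussian covariates are replaced by a small-ball condition and three to six moments, and the coefficient tensor need not be bounded or exactly low-rank. For the order of the risk, two moments suffice. Finally, a refitting algorithm removes the bias of sufficiently strong low-rank signals. It attains the minimax rate under two moments of the covariates, with no logarithmic factor or condition number.

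**Key words:** *tensor Huber regression, Tucker rank, heavy-tailed covariates, exact risk, minimax rate*

**Mathematics Subject Classification:** *15A69, 62F35, 62J07, 90C25*

## 1 Introduction

Regression on tensor covariates becomes feasible in high dimensions when the coefficient tensor has low rank, and the Huber loss protects it against heavy-tailed errors. Wei, Luo and Chen [17] combined these ideas in the nuclear norm regularized tensor Huber (NNTH) estimator $\hat B$. In this introduction all side lengths equal $I$, all ranks equal $r$, and the order $M\ge3$ is fixed. For sub-Gaussian covariates, errors with $k\ge2$ moments and Huber parameter $\alpha$, their main result [17, Theorem 3.9] reads
$$\|\hat B-B^*\|_F\lesssim\alpha^{1-k}+\alpha\sqrt{rI^{M-1}/N},\tag{1.1}$$
up to a term involving an a priori bound on the nuclear norm. The purpose of this paper is to replace (1.1) by an exact description of the risk.

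For least squares with the same penalty, upper bounds of order $\sqrt{rI^{M-1}/N}$ are given in [12, 15]. Mu et al. [11] showed that this penalty needs $N\gtrsim rI^{M-1}$ for noiseless recovery. The minimax rate is the much smaller $\sqrt{(r^M+rI)/N}$ [4, 9], and under heavy-tailed errors it has been approached by nonconvex methods. Shen et al. [13] attain it for i.i.d. Gaussian entries. Li et al. [8] allow i.i.d. sub-Gaussian entries, with a bound that depends on the condition number of $B^*$. Zhang et al. [19] allow covariates with more than two moments, and their convergence theorem is local and also depends on the condition number.

The closest exact result concerns vectors. For Gaussian designs, van de Geer [16] showed that the error of the Lasso is dominated by that of its noiseless version. We borrow her comparison with a penalized population minimizer, and her use of the optimality condition to bound its complexity. Related lower bounds for matrix nuclear norm estimators appear in [3, 5]. The difficulty for tensors is that the $M$ unfoldings overlap, so a subgradient of the penalty has no canonical splitting among them.

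Our contributions are as follows.

1. The estimator $\hat B$ lies within $O(\sqrt{(r^M+rI)/N})$ of a deterministic tensor whose bias we bound on both sides. This determines the risk, including its leading constant (Theorem 3.10). For bounded $r$, the estimation error improves on that in (1.1) by a factor of at least $I^{(M-2)/2}$. For spherical designs, the same gain holds for the Tucker factors of $\hat B$ itself (Corollary 5.1).
2. The order of the risk is determined under two moments and a small-ball condition on the covariates (Theorem 3.11).
3. Under these conditions on the covariates, refitting attains the minimax rate for sufficiently strong signals (Corollary 4.2). The covariance is unknown, the entries may be dependent, and no warm start is assumed.

Section 2 presents the model and the splitting lemma behind our analysis. Section 3 proves the risk bounds, Section 4 treats the algorithm, Section 5 gives examples, and Section 6 concludes. Table 1 collects the notation.

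**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $I_1\ge\dots\ge I_M$ | Side lengths, with $M\ge2$ |
| $n,\ p,\ q$ | $n=\prod_dI_d$, $p=I_1$, $q=I_1+n/I_1=\min_d(I_d+n/I_d)$ |
| $K(s)$ | $\prod_d\min(s,I_d)+\sum_dI_d\min(s,I_d)$ |
| $B_{(d)},\ \mathrm{fold}_d,\ \times_d$ | Unfolding, its inverse, and the mode product |
| $s_j(A),\ \lVert A\rVert$ | Singular values and spectral norm of a matrix |
| $\lVert V\rVert_N^2$ | $N^{-1}\sum_i\langle X_i,V\rangle^2$ |
| $\mathbb I$ | Identity matrix |

For $s\ge1$ we have $p\le K(s)\le Msq$. The words "unit" and "contraction" refer to the Frobenius norm.

## 2 Methodology

### 2.1 Tensor Basics

Let $\|B\|_*=M^{-1}\sum_d\|B_{(d)}\|_*$ and $\mathcal K_d=\{Y:\|Y_{(d)}\|\le1\}$. The norm $\|\cdot\|_*$ is the support function of $\mathcal K=M^{-1}\sum_d\mathcal K_d$. Hence $W\in\partial\|B\|_*$ if and only if $W\in\mathcal K$ and $\langle W,B\rangle=\|B\|_*$.

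Given orthogonal projectors $P_1,\dots,P_M$, every tensor is an orthogonal sum $Z=\sum_{d=0}^MZ^{[d]}$, where
$$Z^{[0]}=Z\times_1P_1\cdots\times_MP_M,\qquad Z^{[d]}=Z\times_1P_1\cdots\times_{d-1}P_{d-1}\times_d(\mathbb I-P_d).\tag{2.1}$$
If a matrix $A'$ has rank at most $r$ and $P$ projects onto the leading $r$ left singular vectors of $A$, the Eckart–Young theorem gives
$$\|(\mathbb I-P)A'\|_F\le2\|A-A'\|_F.\tag{2.2}$$

The following lemma says that a subgradient can be split among the modes without cancellation.

**Lemma 2.1.** *Every $W\in\mathcal K$ can be written as $W=M^{-1}\sum_dW_d$ with $W_d\in\mathcal K_d$ and*
$$\sum_d\|W_d\|_F^2\le M^2\|W\|_F^2.$$
*If $W\in\partial\|B\|_*$, then each singular pair of $B_{(d)}$ with nonzero singular value is a singular pair of $W_{d(d)}$ with singular value $1$. In particular, $\sum_d\operatorname{rank}B_{(d)}\le M^2\|W\|_F^2$.*

*Proof.* For $t>0$, let $(Y_d)\in\prod_d\mathcal K_d$ minimize $\|R\|_F^2+t\sum_d\|Y_d\|_F^2$, where $R=MW-\sum_dY_d$. The minimum is $O(t)$, so $R\to0$ as $t\to0$.

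Optimality gives $\langle R/t-Y_d,Y-Y_d\rangle\le0$ for all $Y\in\mathcal K_d$, so $Y_d$ is the projection of $R/t$ onto $\mathcal K_d$. This projection clips singular values, so $Y_d=R\times_dA_d$ with $A_d\succeq0$. For $d\ne l$,
$$\langle Y_d,Y_l\rangle=\|R\times_dA_d^{1/2}\times_lA_l^{1/2}\|_F^2\ge0.$$
Thus $\sum_d\|Y_d\|_F^2\le\|MW-R\|_F^2$. Take $(W_d)$ to be a limit point as $t\to0$.

If $W\in\partial\|B\|_*$, every inequality $\langle W_d,B\rangle\le\|B_{(d)}\|_*$ is an equality. So $u^TW_{d(d)}v=1$ for each singular pair $(u,v)$ in question. Since $\|W_{d(d)}\|\le1$, the remaining claims follow. □

### 2.2 Low Rank Regularized Tensor Huber Regression

We observe i.i.d. copies $(X_i,y_i)$, $i\in[N]$, of $(X,y)$, where $y=\langle X,B^*\rangle+\epsilon$. Let $h=h_\alpha$ be the Huber function: $h(0)=0$ and $h'(z)=\psi(z)=\operatorname{sign}(z)\min(|z|,\alpha)$. The NNTH estimator is any
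$$\hat B\in\arg\min_B\{H(B)+\lambda\|B\|_*\},\qquad H(B)=\frac1N\sum_ih(y_i-\langle X_i,B\rangle).$$
Write $g(e,x)=h(e-x)-h(e)+\psi(e)x$. Since $h''=\mathbf 1_{[-\alpha,\alpha]}$ almost everywhere and $\psi^2\le2h$,
$$0\le g(e,x)\le x^2/2,\qquad h(e-x)\le2h(e)+x^2,\tag{2.3}$$
$$g(e,x)\ge\tfrac14\min(x^2,\alpha|x|)\quad\text{if }|e|\le\alpha/2.\tag{2.4}$$

The risk will be expressed through
$$\Phi(\theta)=\Big(\sum_d\sum_j\min\{s_j(B^*_{(d)}),\theta\}^2\Big)^{1/2}.$$
The function $\Phi(\theta)$ is nondecreasing and $\Phi(\theta)/\theta$ is nonincreasing.

**Lemma 2.2.** *Let $\theta>0$.*

*(i) Every tensor $A$ satisfies $\Phi(\theta)^2\le\theta^2\sum_d\operatorname{rank}A_{(d)}+M\|A-B^*\|_F^2$.*

*(ii) There are $B^\circ$ and $W^\circ\in\partial\|B^\circ\|_*$ with $\|B^\circ-B^*\|_F\le\Phi(\theta)$ and $\theta\|W^\circ\|_F\le\Phi(\theta)$.*

*(iii) The tensor $B'=\operatorname{Prox}_{\theta\|\cdot\|_*}(B^*)$ satisfies $\Phi(\theta)/(2M)\le\|B'-B^*\|_F\le3\Phi(\theta)$.*

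*Proof.* Part (i) is the Eckart–Young theorem in each mode.

For (ii), let $P_d$ project onto the left singular vectors of $B^*_{(d)}$ with singular values above $\theta$. Take $B^\circ=(B^*)^{[0]}$, and let $W^\circ$ be the average of the folded polar factors of the matrices $B^\circ_{(d)}$. The bounds follow from (2.1) and $\theta^2\operatorname{rank}P_d\le\Phi(\theta)^2$.

For (iii), note that $(B^*-B')/\theta\in\partial\|B'\|_*$. The lower bound then follows from (i) and Lemma 2.1. The map $\mathrm{id}-\operatorname{Prox}_{\theta\|\cdot\|_*}$ is nonexpansive and sends $B^\circ+\theta W^\circ$ to $\theta W^\circ$, which gives the upper bound. □

## 3 Risk Bounds

The analysis in [17] centers $\hat B$ at the unpenalized population minimizer. We center it at a fixed
$$B_\lambda\in\arg\min_B\{L(B)+\lambda\|B\|_*\},\qquad L(B)=\mathbb E[h(y-\langle X,B\rangle)-h(\epsilon)].$$
We call $\|B_\lambda-B^*\|_F$ the approximation error and $\|\hat B-B_\lambda\|_F$ the estimation error. The conditions below are required for every unit tensor $V$.

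**Condition 3.1.** $\mathbb E\langle X,V\rangle^2\le1$ and $\Pr(|\langle X,V\rangle|\ge\mu)\ge\mu$, for some $\mu>0$.

Say that a random variable $e$, possibly dependent on $X$, has *level* $\sigma>0$ if one of the following holds:

- (a) $\mathbb E[\min(e^4,\alpha^3|e|)\langle X,V\rangle^2]\le\sigma^4$;
- (b) $\mathbb E\exp(t\langle X,V\rangle)\le\exp(\kappa_0^2t^2/2)$ for all $t$, $\ \mathbb E\{\mathbb E(h(e)|X)\}^2\le\sigma^4$, and $\alpha\le\sigma\sqrt{N/q}$.

**Condition 3.2.** The error $\epsilon$ has level $\sigma$.

**Condition 3.3.** $\mathbb E|\langle X,V\rangle|^m\le\kappa_1$ for some $m\in[3,6]$. In case (b) this is automatic, and we take $m=6$.

Case (b) covers the setting of [17]; see Remark 3.12. Fix $\delta\in(0,1)$. Constants $C,c>0$ depend only on $M,\mu,\delta$ and, where they are assumed, $\kappa_0,\kappa_1$. The constant $C_0$ has the same dependence and is sufficiently large. In the proofs, $C$ and $c$ do not depend on $C_0$.

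In both cases, a variable $e$ of level $\sigma$ satisfies $\mathbb E[\psi(e)^2\langle X,V\rangle^2]\le C\sigma^2$ by Cauchy–Schwarz. If $\alpha/\sigma$ is large, this bound and Markov's inequality imply
$$\Pr(|e|\le\alpha/2,\ |\langle X,V\rangle|\ge\mu)\ge\mu/2.\tag{3.1}$$

Define the Huber bias and the effective rank by
$$b=\|\mathbb E[\psi(\epsilon)X]\|_F,\qquad\rho=1+(\Phi(\lambda)^2+b^2)/\lambda^2.$$
For example, $b=0$ if $\epsilon$ is conditionally symmetric, or if it is independent of a centered $X$. Then $\rho\le1+\sum_d\operatorname{rank}B^*_{(d)}$. We work in the range
$$\lambda\ge C_0\sigma\sqrt{q/N},\qquad N\ge C_0\rho q,\qquad\alpha\ge C_0(\sigma+\lambda\sqrt\rho).\tag{3.2}$$

**Theorem 3.4.** *Under Conditions 3.1–3.2 and (3.2), a minimizer $B_\lambda$ exists, and*
$$\Phi(\lambda)/(2M)-b\le\|B_\lambda-B^*\|_F\le C(\Phi(\lambda)+b).$$
*Moreover, $W=-\nabla L(B_\lambda)/\lambda$ belongs to $\partial\|B_\lambda\|_*$ and satisfies $\|W\|_F\le C\sqrt\rho$.*

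*Proof.* By (2.3), (2.4) and (3.1), every $V$ with $\|V\|_F=t$ satisfies
$$c\min(t^2,\alpha t)-bt\le L(B^*+V)\le t^2/2+bt.\tag{3.3}$$
Since $b\le\alpha/C_0$, the objective is coercive and $B_\lambda$ exists. Its optimality gives $W\in\partial\|B_\lambda\|_*$. Put $x=\|B_\lambda-B^*\|_F$ and $\Phi=\Phi(\lambda)$.

As $\psi$ is 1-Lipschitz, Condition 3.1 gives $\lambda\|W\|_F\le b+x$. Lemmas 2.1 and 2.2(i) then yield $\Phi^2\le M^2(b+x)^2+Mx^2$, which proves the lower bound.

Comparing the objective at $B_\lambda$ and at the tensor $B^\circ$ of Lemma 2.2(ii), we obtain
$$c\min(x^2,\alpha x)-bx\le\Phi^2/2+b\Phi+\Phi(x+\Phi).$$
If $x>\Phi$, this gives $\min(x,\alpha)\le C(\Phi+b)$, and the right side is below $\alpha$ by (3.2). The upper bound and the bound on $W$ follow. □

To control the estimation error we need decomposability and restricted strong convexity at $B_\lambda$. The usual decomposability [15] concerns a subgradient chosen by the analyst. Here the subgradient is dictated by the design, and the next lemma handles an arbitrary one.

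**Lemma 3.5.** *Let $W\in\partial\|B\|_*$, $w=M\|W\|_F$, and $\Gamma(\Delta)=\|B+\Delta\|_*-\|B\|_*-\langle W,\Delta\rangle$. There are matrices $U_d,V_d$, each with at most $4w^2$ orthonormal columns, such that for all $\Delta$,*
$$\sum_d\|\Delta_d''\|_*\le2M\Gamma(\Delta),\qquad\text{where }\Delta_d''=(\mathbb I-U_dU_d^T)\Delta_{(d)}(\mathbb I-V_dV_d^T),\tag{3.4}$$
$$\|\Delta_{(1)}\|_*\le2M\Gamma(\Delta)+3w\|\Delta\|_F.\tag{3.5}$$

*Proof.* Take $W_d$ from Lemma 2.1. Let $U_d,V_d$ consist of the singular vectors of $W_{d(d)}$ with singular values above $1/2$. There are at most $4w^2$ of them.

If $\|Y\|\le1/2$, $U_d^TY=0$ and $YV_d=0$, then $\|W_{d(d)}+Y\|\le1$ and $\langle Y,B_{(d)}\rangle=0$. Therefore
$$\|B_{(d)}+\Delta_{(d)}\|_*\ge\|B_{(d)}\|_*+\langle W_d,\Delta\rangle+\langle Y,\Delta_d''\rangle.$$
Maximize over $Y$ and average over $d$ to get (3.4). The matrix $\Delta_{(1)}-\Delta_1''$ has rank at most $8w^2$ and Frobenius norm at most $\|\Delta\|_F$, which gives (3.5). □

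With heavy-tailed covariates, a few observations can spoil a spectral norm bound. We set them aside in the proofs only; the estimator uses all the data. The selection adapts the barrier method of [2, 14], with the barrier position optimized as in [1].

**Lemma 3.6.** *Let $Y_1,\dots,Y_N$ be i.i.d. tensors with $\mathbb E\langle Y_i,V\rangle^2\le\|V\|_F^2$ for all $V$. Let $\mathcal A_1,\dots,\mathcal A_M$ be linear contractions into $\mathbb R^{p\times q}$. There are nonnegative quadratic forms $Q_i$, determined by $Y_1,\dots,Y_{i-1}$ and of trace at most $144Mp/N$, such that $\eta_i=\mathbf 1\{Q_i(Y_i)\le1\}$ satisfies*
$$\mathbb E\Big\|\mathcal A_d\sum_i\tilde Y_i\Big\|\le10\sqrt{Nq}\quad\text{for all }d,\qquad\tilde Y_i:=\eta_iY_i-\mathbb E_{i-1}[\eta_iY_i].$$
*Here $\mathbb E_{i-1}$ is the expectation given the past.*

*Proof.* Put $u_0=\sqrt{Nq}$ and $\omega=u_0/p$. For $S\in\mathbb R^{p\times q}$ with singular values $s_j$, let $\bar S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$ and
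$$\Psi(S)=\min_{u\ge u_0,\ u>\|S\|}\{u-\omega\log\det(\mathbb I-\bar S/u)\}.$$
The determinant equals $\prod_j(1-s_j^2/u^2)$, so $\Psi(S)\ge\|S\|$ and $\Psi(0)=u_0$. At the minimizing $u$ the derivative is nonnegative, that is,
$$\sum_j\frac{s_j^2}{u(u^2-s_j^2)}\le\frac1{2\omega}.$$
Let $G=(u\mathbb I-\bar S)^{-1}\succ0$. The traces of its two diagonal blocks exceed $p/u$ and $q/u$ by exactly this sum. They are therefore at most $3p/(2u_0)$ and $3q/(2u_0)$.

Define $Q_S(Y)=\|A\|_F^2$, where $A=G^{1/2}\bar YG^{1/2}$. On the matrix unit joining coordinates $j$ and $l$, this form equals $2G_{jj}G_{ll}+2G_{jl}^2\le4G_{jj}G_{ll}$. Hence $\operatorname{tr}Q_S\le9pq/u_0^2=9p/N$.

If $Q_S(Y)\le1/4$, then $u\mathbb I-\bar S-\bar Y=G^{-1/2}(\mathbb I-A)G^{-1/2}\succ0$, so $u$ is admissible for $S+Y$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we get
$$\Psi(S+Y)\le\Psi(S)+\omega\operatorname{tr}(G\bar Y)+\omega Q_S(Y).\tag{3.6}$$

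At step $i$, let $S_d=\mathcal A_d\sum_{j<i}\tilde Y_j$ and $Q_i(Y)=16\sum_dQ_{S_d}(\mathcal A_dY)$. This form has the stated trace bound. Since $\sqrt{Q_i}$ is a seminorm, $Q_i(\tilde Y_i)\le4$, so (3.6) applies to $\mathcal A_d\tilde Y_i$. This increment is conditionally centered, with covariance at most the identity. Each step thus increases $\mathbb E\Psi$ by at most $9\omega p/N=9u_0/N$. □

For i.i.d. pairs $(X_i,e_i)$ and $\mathcal G\subseteq[N]$, put $D_{\mathcal G}(V)=N^{-1}\sum_{i\in\mathcal G}g(e_i,\langle X_i,V\rangle)$. We prove restricted strong convexity by the small-ball method [6, 10].

**Lemma 3.7.** *Assume Condition 3.1 and (3.1). Let $\mathcal T$ be either the cone $\{\Delta:\|\Delta_{(1)}\|_*\le\sqrt s\|\Delta\|_F\}$ with $s\ge1$ and $N\ge Csq$, or a subspace with $N\ge C\dim\mathcal T$. With probability at least $1-\exp(-cN)$,*
$$D_{\mathcal G}(\Delta+R)\ge c\|\Delta\|_F\min(\|\Delta\|_F,\alpha)$$
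*for all $\Delta\in\mathcal T$, all $\mathcal G$ with $|\mathcal G^c|\le\mu N/16$, and all $R$ with $\|R\|_N\le c\|\Delta\|_F$.*

*Proof.* Let $X_i'=X_i\mathbf 1\{|e_i|\le\alpha/2\}$ and $\phi(t)=\min\{(2|t|/\mu-1)_+,1\}$. For unit $\Delta\in\mathcal T$, the variables $\phi_i=\phi(\langle X_i',\Delta\rangle)$ have mean at least $\mu/2$. With independent random signs $\xi_i$ and suprema over such $\Delta$, symmetrization gives
$$\mathbb E\sup\sum_i(\mathbb E\phi_i-\phi_i)\le2\,\mathbb E\sup\sum_i\xi_i\phi_i.$$
We use the one-step contraction inequality [7, proof of Theorem 4.12]: for any bounded function $f$ of $\Delta$ that does not depend on $\xi_i$,
$$\mathbb E_{\xi_i}\sup(f+\xi_i\phi_i)\le\mathbb E_{\xi_i}\sup\big(f+2\mu^{-1}\xi_i\langle X_i',\Delta\rangle\big).$$
For a subspace, it yields $\mathbb E\sup\sum_i\xi_i\phi_i\le2\mu^{-1}\sqrt{N\dim\mathcal T}$.

For the cone, apply Lemma 3.6 to $Y_i=\xi_iX_i'$, with each $\mathcal A_d$ equal to the first unfolding padded by zeros. Since $Q_i$ is even, $\eta_1,\dots,\eta_i$ do not depend on $\xi_i$, and $\tilde Y_i=\eta_iY_i$. For $i=1,\dots,N$ in this order, condition on everything except $\xi_i$. Apply contraction if $\eta_i=1$, and use $\xi_i\phi_i\le1$ otherwise. This gives
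$$\mathbb E\sup\sum_i\xi_i\phi_i\le\frac2\mu\mathbb E\sup\Big\langle\sum_i\eta_iY_i,\Delta\Big\rangle+\mathbb E\sum_i(1-\eta_i)\le\frac{20}\mu\sqrt{sNq}+144Mp.$$

In both cases the bound is at most $\mu N/16$. By the bounded differences inequality, with probability at least $1-\exp(-\mu^2N/32)$ every $\Delta\in\mathcal T$ has at least $\mu N/4$ indices with $|e_i|\le\alpha/2$ and $|\langle X_i,\Delta\rangle|\ge\mu\|\Delta\|_F/2$. At most $\mu N/16$ of them lie outside $\mathcal G$. At most $\mu N/16$ have $|\langle X_i,R\rangle|>\mu\|\Delta\|_F/4$. Apply (2.4) to the rest. □

**Lemma 3.8.** *Assume Condition 3.1, and let $e$ have level $\nu$. Let $\mathcal A_d$ be as in Lemma 3.6, and let $\mathcal R$ be a linear contraction into $\mathbb R^K$. With probability at least $1-\delta/3$ there are $\mathcal G\subseteq[N]$ and tensors $Z,Z'$ such that*
$$\frac1N\sum_{i\in\mathcal G}\psi(e_i)X_i=\mathbb E[\psi(e)X]+Z+Z',\qquad|\mathcal G^c|\le Cp,\qquad\sum_{i\notin\mathcal G}h(e_i)\le C\nu^2p,$$
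$$\max_d\|\mathcal A_dZ\|\le C\nu\sqrt{q/N},\qquad\|\mathcal RZ\|_2\le C\nu\sqrt{K/N},\qquad\|Z'\|_F\le C\nu\sqrt{p/N}.$$

*Proof.* In case (a), Cauchy–Schwarz shows that $Y_i=\psi(e_i)X_i/\nu$ satisfies the hypothesis of Lemma 3.6. Set
$$\mathcal G=\{i:\eta_i=1\},\qquad Z=\frac\nu N\sum_i\tilde Y_i,\qquad Z'=-\frac\nu N\sum_i\mathbb E_{i-1}[(1-\eta_i)Y_i].$$
We have $\mathbb E_{i-1}(1-\eta_i)\le\operatorname{tr}Q_i\le Cp/N$. Cauchy–Schwarz against a unit tensor then bounds $\|Z'\|_F$. Since $h(e)\psi(e)^2\le\min(e^4,\alpha^3|e|)$,
$$\mathbb E_{i-1}[(1-\eta_i)h(e_i)]\le\nu^{-2}\,\mathbb E_{i-1}[h(e_i)\psi(e_i)^2Q_i(X_i)]\le\nu^2\operatorname{tr}Q_i.$$
Orthogonality of martingale increments gives $\mathbb E\|\mathcal RZ\|_2^2\le\nu^2K/N$. All claims now follow from Lemma 3.6 and Markov's inequality.

In case (b), take $\mathcal G=[N]$ and $Z'=0$. The bound on $\mathcal RZ$ follows as before. For unit $V$ and $j\ge2$,
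$$\mathbb E|\psi(e)\langle X,V\rangle|^j\le2\alpha^{j-2}\nu^2(\mathbb E\langle X,V\rangle^{2j})^{1/2}\le j!\,C^j\alpha^{j-2}\nu^2.$$
By Bernstein's inequality, with probability at least $1-2\exp(-t)$,
$$|\langle Z,V\rangle|\le C(\nu\sqrt{t/N}+\alpha t/N).\tag{3.7}$$
Take $t=Cq$ and a union bound over $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^q$. These give at most $9^{p+q}$ pairs, and the bound on $\|\mathcal A_dZ\|$ follows. □

We can now bound the estimation error. Set
$$\nu=\sigma+\alpha^{(6-m)/4}(\lambda\sqrt\rho)^{(m-2)/4}.$$
Under (3.2), $\nu\le2C_0^{-1/4}\alpha$. So the condition on $\lambda$ in the next theorem holds for $\lambda=C_0\alpha\sqrt{q/N}$, which is the scale used in [17], even when $m=3$. For $m=6$ it follows from (3.2) with a larger constant.

**Theorem 3.9.** *Assume Conditions 3.1–3.3, (3.2) and $\lambda\ge C_0\nu\sqrt{q/N}$. With probability at least $1-\delta$,*
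$$\|\hat B-B_\lambda\|_F\le C\nu\sqrt{K(\rho)/N}.$$

*Proof.* Write $\Delta=\hat B-B_\lambda$ and $\zeta=\nu\sqrt{K(\rho)/N}$. Since $K(\rho)\le M\rho q$, we have $\zeta\le\lambda\sqrt\rho$.

*Step 1: the residual.* Let $R=B_\lambda-B^*$ and $e=\epsilon-\langle X,R\rangle$. Theorem 3.4 gives $\|R\|_F\le C\lambda\sqrt\rho$. The function $f(z)=\min(z^4,\alpha^3|z|)$ satisfies
$$f(z+z')\le16(f(z)+f(z')),\qquad f(z)\le\alpha^{6-m}|z|^{m-2}.$$
In case (a), Hölder's inequality and Condition 3.3 therefore show that $e$ has level $C\nu$. In case (b), the same follows from (2.3). In particular, (3.1) holds for $e$.

*Step 2: splitting the noise.* Apply Lemma 3.5 at $B_\lambda$ with $W=\mathbb E[\psi(e)X]/\lambda$. By Theorem 3.4, $s:=\lfloor4w^2\rfloor+1\le C\rho$. Choose deterministic projectors $P_d$ of rank $\min(s,I_d)$ whose ranges contain the columns of $U_d$, and use the decomposition (2.1).

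If $s\ge I_d$, then $Z^{[d]}=0$. Otherwise the rows of $Z^{[d]}_{(d)}$ lie in a fixed subspace. Its dimension is $n/I_1$ for $d=1$, and at most $sn/(I_1I_d)\le n/I_1$ for $d\ge2$. Passing to orthonormal coordinates and padding by zeros, we obtain contractions $\mathcal A_d$ into $\mathbb R^{p\times q}$ with $\|\mathcal A_dZ\|=\|Z^{[d]}_{(d)}\|$.

Let $\mathcal RZ$ consist of $Z^{[0]}$ and the matrices $Z^{[d]}_{(d)}V_d$. Then $\mathcal R$ is a contraction whose range has dimension at most $K(s)\le CK(\rho)$. Insert $V_dV_d^T+(\mathbb I-V_dV_d^T)$ to the right of each $Z^{[d]}_{(d)}$. Since $U_d^TZ^{[d]}_{(d)}=0$, every tensor $Z$ satisfies
$$\langle Z,\Delta\rangle\le\sqrt{M+1}\,\|\mathcal RZ\|_2\|\Delta\|_F+\sum_d\|\mathcal A_dZ\|\,\|\Delta_d''\|_*.$$
On the event of Lemma 3.8, inequality (3.4) and the choice of $\lambda$ thus give
$$\langle Z+Z',\Delta\rangle\le C\zeta\|\Delta\|_F+\tfrac\lambda2\Gamma(\Delta).$$

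*Step 3: optimality.* Using $h\ge0$ for the indices outside $\mathcal G$,
$$H(\hat B)-H(B_\lambda)\ge D_{\mathcal G}(\Delta)-\langle\lambda W+Z+Z',\Delta\rangle-C\zeta^2.$$
By optimality of $\hat B$, the left side is at most $-\lambda\langle W,\Delta\rangle-\lambda\Gamma(\Delta)$. The terms containing $W$ cancel, leaving
$$D_{\mathcal G}(\Delta)+\tfrac\lambda2\Gamma(\Delta)\le C\zeta\|\Delta\|_F+C\zeta^2.$$
Suppose that $\|\Delta\|_F\ge\zeta$. Then $\Gamma(\Delta)\le C\sqrt\rho\|\Delta\|_F$, and (3.5) gives $\|\Delta_{(1)}\|_*\le C\sqrt\rho\|\Delta\|_F$. Lemma 3.7, with zero shift, yields $\min(\|\Delta\|_F,\alpha)\le C\zeta$. Since $C\zeta<\alpha$, the theorem follows. □

Combining the two errors gives our main result.

**Theorem 3.10.** *Under the assumptions of Theorem 3.9, with probability at least $1-\delta$,*
$$\Big|\,\|\hat B-B^*\|_F-\|B_\lambda-B^*\|_F\Big|\le\|\hat B-B_\lambda\|_F\le C\nu\sqrt{\frac{\rho^M+\rho\sum_dI_d}N}.$$
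*If also $\Phi(\lambda)\ge\max(\lambda,4Mb)$, then $\Phi(\lambda)/(4M)\le\|B_\lambda-B^*\|_F\le C\Phi(\lambda)$, and on the same event*
$$\left|\frac{\|\hat B-B^*\|_F}{\|B_\lambda-B^*\|_F}-1\right|\le C\sqrt{\frac{K(\rho)}{\rho q}}.$$
*When all side lengths equal $I$, the last bound is at most $C\{(\rho/I)^{M-1}+I^{2-M}\}^{1/2}$. It tends to zero if $M\ge3$ and $\rho=o(I)$.*

*Proof.* Apply Theorems 3.4 and 3.9. The additional assumption gives $\lambda^2\rho\le3\Phi(\lambda)^2$. Together with $\nu/\sqrt N\le\lambda/\sqrt q$, this bounds the ratio. □

If only the order of the risk is wanted, Condition 3.3 can be dropped.

**Theorem 3.11.** *Assume Conditions 3.1–3.2 and (3.2), and let $\beta=b+\sigma\sqrt{p/N}$. With probability at least $1-\delta$,*
$$c\,\Phi(\lambda)-C\beta\le\|\hat B-B^*\|_F\le C(\Phi(\lambda)+\beta).$$

*Proof.* Put $\Lambda=3/\delta$, $\theta=\lambda/(4\Lambda)$ and $B'=\operatorname{Prox}_{\theta\|\cdot\|_*}(B^*)$. Write
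$$R=B'-B^*,\qquad\Delta=\hat B-B',\qquad a=\|R\|_F,\qquad x=\|\hat B-B^*\|_F.$$
Lemma 2.2(iii) gives $c\Phi(\lambda)\le a\le3\Phi(\lambda)$. By Markov's inequality, $\|R\|_N^2\le\Lambda a^2$ with probability at least $1-\delta/3$.

Apply Lemma 3.8 with $e=\epsilon$ and the first unfolding, and apply Lemma 3.5 at $B'$ with $W=-R/\theta$. By (3.5), $\langle Z,\Delta\rangle\le\lambda\Gamma(\Delta)/2+a\|\Delta\|_F$. Expanding the loss at $B^*$ and using (2.3), we have
$$H(\hat B)-H(B')\ge D_{\mathcal G}(\Delta+R)-\|R\|_N^2-\langle Z,\Delta\rangle-C\beta\|\Delta\|_F-C\beta^2.$$
For the penalty,
$$\lambda(\|\hat B\|_*-\|B'\|_*)=\lambda\Gamma(\Delta)-4\Lambda\langle R,\Delta\rangle\ge\lambda\Gamma(\Delta)+4\Lambda(a^2-ax).$$
The left sides have a nonpositive sum, and $\|\Delta\|_F\le a+x$. Hence
$$D_{\mathcal G}(\Delta+R)+\tfrac\lambda2\Gamma(\Delta)+2a^2\le C\{ax+\beta(a+x)+\beta^2\}.\tag{3.8}$$

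If $a/\beta$ exceeds a large constant, (3.8) gives $a^2\le Cax$, so $x\ge ca$. Otherwise the lower bound is trivial.

For the upper bound, suppose that $x/(a+\beta)$ exceeds a large constant. Then $x/2\le\|\Delta\|_F\le2x$ and $\|R\|_N\le c\|\Delta\|_F$. The right side of (3.8) is at most $C(a+\beta)\|\Delta\|_F$. Since $a+\beta\le C\lambda\sqrt\rho$, inequality (3.5) gives $\|\Delta_{(1)}\|_*\le C\sqrt\rho\|\Delta\|_F$. Lemma 3.7 now yields $\min(\|\Delta\|_F,\alpha)\le C(a+\beta)<\alpha$, as required. □

**Remark 3.12.** Assume the conditions of [17], with the covariance scaled to have norm one. Condition 3.1 then follows from the Paley–Zygmund inequality. Write their error assumptions as $\mathbb E(\epsilon|X)=0$ and $\mathbb E\{\mathbb E(|\epsilon|^k|X)\}^2\le v^{2k}$. Case (b) holds with $\sigma=\max(v,\alpha\sqrt{q/N})$, and $b\le v^k\alpha^{1-k}$.

Lemma 2.2(i), applied to the population Huber minimizer of [17] together with their Theorem 3.4, recovers (1.1) in the range (3.2). No bound on the nuclear norm is needed.

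Now let $B^*$ have ranks at most $r$ and let $N/(rq)$ be large. Take $\alpha=v\sqrt{N/(rq)}$ and $\lambda=2C_0v\sqrt{q/N}$. Then $\rho\le(M+2)r$ and $\nu\le2v$, so
$$\|\hat B-B_\lambda\|_F\lesssim v\sqrt{K(r)/N},\qquad\|\hat B-B^*\|_F\lesssim v\sqrt{rq/N}.$$
Optimizing (1.1) over $\alpha$ gives only $(rq/N)^{(k-1)/(2k)}$. For our tuning $\alpha\sqrt{K(\rho)/N}\le Cv$, so (3.7) and a net also bound $\|\mathcal RZ\|_2$. Markov's inequality is then not needed, and $\delta$ can be replaced by $3\exp(-I_1)$ with constants free of $\delta$.

## 4 Refitting Algorithm

By Theorem 3.10, the gap between NNTH and the minimax rate is bias. We remove it by unpenalized Huber regressions on estimated tangent spaces. For least squares, steps of this kind were introduced in [9, 18].

Let $B^*$ have Tucker rank $(r_1,\dots,r_M)$, and put
$$r=\max_dr_d,\qquad s_*=\min_ds_{r_d}(B^*_{(d)}),\qquad K_*=\prod_dr_d+\sum_dr_dI_d.$$
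For a tensor $B$, let $U_d,V_d$ contain the leading $r_d$ left and right singular vectors of $B_{(d)}$, and let $P_d=U_dU_d^T$. Let $T(B)$ be the linear space of all tensors
$$F\times_1U_1\cdots\times_MU_M+\sum_d\mathrm{fold}_d(A_dV_d^T)\times_1P_1\cdots\times_{d-1}P_{d-1},$$
where $F\in\mathbb R^{r_1\times\dots\times r_M}$ and $A_d\in\mathbb R^{I_d\times r_d}$. Its dimension is at most $K_*$.

Write $A=B^*_{(d)}$ and factor $A=AA^+A$, where $A^+$ is the pseudoinverse. Applying (2.2) on both sides gives $\|(\mathbb I-P_d)A(\mathbb I-V_dV_d^T)\|_F\le4\|B-B^*\|_F^2/s_*$. Using (2.1) and taking $A_d=(\mathbb I-P_d)AV_d$, we obtain
$$\operatorname{dist}(B^*,T(B))\le4M\|B-B^*\|_F^2/s_*.\tag{4.1}$$

**Algorithm 1: Huber refitting**

**Input:** $N$ new observations, the ranks, an initial tensor $B^{(0)}$, and parameters $\bar\alpha,\bar\sigma,\tau$.

**Step 1.** Form disjoint batches of sizes $N_j=2^j\lceil K_*\bar\sigma^2/\tau^2\rceil$ for $j=1,\dots,J$, with $J\ge0$ as large as possible.

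**Step 2.** For $j=1,\dots,J$, let $B^{(j)}$ minimize the loss $h_{\bar\alpha}$ on batch $j$ over $T(B^{(j-1)})$.

**Output:** $B^{(J)}$.

**Theorem 4.1.** *Assume Condition 3.1. Suppose that $\bar\psi=h_{\bar\alpha}'$ satisfies $\mathbb E[\bar\psi(\epsilon)^2\langle X,V\rangle^2]\le\bar\sigma^2$ for unit $V$, and that $\|\mathbb E[\bar\psi(\epsilon)X]\|_F\le\bar\sigma\sqrt{K_*/N}$. If*
$$\|B^{(0)}-B^*\|_F\le\tau,\qquad C_0\tau\le\min(s_*,\bar\sigma),\qquad C_0\bar\sigma\le\bar\alpha,$$
*then $\|B^{(J)}-B^*\|_F\le C\bar\sigma\sqrt{K_*/N}$ with probability at least $1-\delta$.*

*Proof.* Let $x_j=\|B^{(j)}-B^*\|_F$ and $\tau_j=2^{-j/2}\tau$. Condition on the batches before the $j$th. Let $B^*+R$ be the projection of $B^*$ onto $T=T(B^{(j-1)})$, and put $\Delta=B^{(j)}-B^*-R\in T$.

Let $\Xi$ be the norm of the projection onto $T$ of the batch mean of $\bar\psi(\epsilon_i)X_i$. Conditionally, $\mathbb E\Xi^2\le2\tau_j^2$ and $\mathbb E\|R\|_{N_j}^2\le\|R\|_F^2$. With $D$ computed on the whole batch, optimality and (2.3) give
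$$D(\Delta+R)\le\|R\|_{N_j}^2/2+\Xi\|\Delta\|_F.$$
Let $\mathcal F_j$ be the event of Lemma 3.7 for this batch and subspace. Either $\|\Delta\|_F\le C\|R\|_{N_j}$ or the inequality of that lemma applies. So on $\mathcal F_j$, for a constant $C_2\ge1$,
$$\min(x_j,\bar\alpha)\le z_j:=C_2(\|R\|_F+\|R\|_{N_j}+\Xi).$$

Put $z_0=\tau$ and $t_*=\min(s_*,\bar\alpha)/(32MC_2)$. Let $\Omega_j=\bigcap_{1\le l\le j}(\mathcal F_l\cap\{z_l\le t_*\})$. On $\Omega_{j-1}$ we have $x_{j-1}\le z_{j-1}\le t_*$, so (4.1) gives $\|R\|_F\le z_{j-1}/(8C_2)$. The numbers $u_0=\tau$ and $u_j=(\mathbb E[z_j^2\mathbf 1_{\Omega_{j-1}}])^{1/2}$ therefore satisfy
$$u_j\le u_{j-1}/4+2C_2\tau_j.$$
By induction, $u_j\le4C_2\tau_j$. For large $C_0$,
$$\Pr(\Omega_J^c)\le\sum_{j\ge1}\big(\exp(-cN_j)+u_j^2/t_*^2\big)\le\delta/2.$$
Markov's inequality now gives $x_J\le C\tau_J$ with probability at least $1-\delta$. Maximality of $J$ implies $\tau_J^2\le8\bar\sigma^2K_*/N$. □

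**Corollary 4.2.** *Assume Condition 3.1, $\mathbb E(\epsilon|X)=0$, and $\mathbb E(|\epsilon|^k|X)\le1$ for some $k\in(1,4]$. There is a constant $C_1=C_1(M,\mu,\delta)$ such that, if*
$$N\ge C_1rq,\qquad s_*\ge C_1(rq/N)^{2(k-1)/(3k)},$$
*then NNTH on $N$ observations, followed by Algorithm 1 on $N$ further observations and tuned as in the proof, satisfies with probability at least $1-2\delta$*
$$\|B^{(J)}-B^*\|_F\le C_1(K_*/N)^{\min(1/2,\ 1-1/k)}.$$

*Proof.* In the first stage take $\alpha=(N/(rq))^{2/(3k)}$, $\sigma=\alpha^{1-k/4}$ and $\lambda=C_0\sigma\sqrt{q/N}$. Case (a) holds, $b\le\alpha^{1-k}=\lambda\sqrt r/C_0$, and $\rho\le(M+2)r$. So (3.2) holds for large $C_1$. Theorem 3.11 bounds the error by $\tau=CC_0\alpha^{1-k}$.

In the second stage let $l=\min(k,2)$, $\bar\alpha=(N/K_*)^{1/l}$ and $\bar\sigma=\bar\alpha^{1-l/2}$. Then $\mathbb E(\bar\psi(\epsilon)^2|X)\le\bar\sigma^2$, and
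$$|\mathbb E(\bar\psi(\epsilon)|X)|\le\bar\alpha^{1-l}=\bar\sigma\sqrt{K_*/N}.$$
Since $K_*\le Mrq$, the other assumptions of Theorem 4.1 hold for large $C_1$. □

**Remark 4.3.** For $k\ge2$ this is the minimax rate of the Gaussian model [4, 9]. If $M$ is even and all side lengths equal $I$, the first stage can use the square unfolding of [11], a matrix of rank at most $r^{M/2}$. Theorem 3.11 for matrices then replaces $rq$ by $(rI)^{M/2}$ in the corollary. For odd $M$, our sample size exceeds that of nonconvex methods for Gaussian designs. Condition 3.1 uses fewer moments than [19], but the assumptions are not nested, since the higher moments there are imposed only along rank-one directions.

**Computational Complexity.** Algorithm 1 solves at most $\log_2N$ unconstrained convex problems, each in at most $K_*$ variables. Each problem is set up from $M$ singular value decompositions.

## 5 Examples

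### 5.1 Spherical Designs

For spherical designs, including multivariate $t$ distributions, the bias of NNTH is confined to the core tensor. Its Tucker factors therefore need no correction.

**Corollary 5.1.** *Under the assumptions of Theorem 3.9, suppose that $\operatorname{vec}(X)$ is spherically symmetric and independent of $\epsilon$, and that $s_*\ge C_0\lambda\sqrt r$. Let $U_d$ and $\hat U_d$ contain the leading $r_d$ left singular vectors of $B^*_{(d)}$ and $\hat B_{(d)}$. With probability at least $1-\delta$,*
$$\max_d\|(\mathbb I-\hat U_d\hat U_d^T)U_d\|_F\le\frac{C\nu}{s_*}\sqrt{\frac{K(r)}N}.$$

*Proof.* Here $b=0$ and $\rho\le1+Mr$. The loss $L(B)$ is a function of $\|B-B^*\|_F$, and it is strictly increasing by convexity and (3.3). Projecting each mode onto the range of $U_d$ fixes $B^*$ and does not increase $\|\cdot\|_*$. This projection must therefore fix $B_\lambda$.

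Thus $B_{\lambda(d)}=U_dA$ for some matrix $A$, and $s_{r_d}(A)\ge s_*/2$ by Theorem 3.4. By (2.2), the quantity to be bounded is at most $4\|\hat B-B_\lambda\|_F/s_*$. Apply Theorem 3.9. □

### 5.2 A Closed Form for the Risk

Assume the hypotheses of Theorem 3.9, and let $X$ have i.i.d. standard normal entries independent of $\epsilon$. Let $B^*=\sum_{j\le r}a_j\,u_{1j}\circ\dots\circ u_{Mj}$, with $a_j>0$ and orthonormal vectors in each mode. Put $\gamma(t)=\Pr(|\epsilon+t\xi|\le\alpha)$, where $\xi$ is an independent standard normal variable.

Gaussian integration by parts gives $\nabla L(B^*+V)=\gamma(\|V\|_F)V$. Hence $B_\lambda=\operatorname{Prox}_{\theta\|\cdot\|_*}(B^*)$, where $\theta=\lambda/\gamma(x)$ and $x=\|B_\lambda-B^*\|_F$. This proximal map replaces $a_j$ by $(a_j-\theta)_+$, because the tensor with weights $\min(a_j/\theta,1)$ is a subgradient at the resulting point. Therefore
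$$x^2=\sum_j\min\{a_j,\lambda/\gamma(x)\}^2.$$
With probability at least $1-\delta$, the error $\|\hat B-B^*\|_F$ differs from $x$ by at most $C\nu\sqrt{K(r)/N}$.

## 6 Conclusions

For balanced tensors of order at least three and small effective rank, the error of NNTH is a deterministic bias plus a smaller fluctuation of minimax order. The bias has order $\Phi(\lambda)$ up to the Huber bias, and refitting removes it when the signal is strong enough. Two questions remain. Our bounds do not cover $\lambda$ below the noise level in (3.2). Also, for heavy-tailed covariates our constants depend polynomially on $1/\delta$, and it would be useful to find a convex variant with sub-Gaussian deviations.
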